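# S-BALPA Identifies Sparsity Without Variance Reduction: A $K^{7/8}$ Law for Its Mistakes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the stochastic balanced primal–dual algorithm (S-BALPA) of Guo, Cao, Shi and Yang finds the exact sparsity pattern of the solution when it uses one unaveraged stochastic gradient per iteration. Proximal stochastic gradient descent can fail at this on a positive fraction of its iterations, and the usual identification theory needs a convergent dual certificate. For strongly convex, nondegenerate problems with a polyhedral regularizer, a linear mapping and equality constraints, we prove that the multipliers of S-BALPA almost surely fail to converge. Nevertheless, the pattern is exactly right outside a set of iterations of density zero. For the Lasso, the number of wrong patterns among the first $K$ iterates is almost surely of exact order $K^{7/8}$. Under a decoupling condition on the Hessian, we compute the leading constant and the limit law of the multiplier.

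**Keywords:** composite optimization, primal–dual algorithm, stochastic approximation, active-set identification.

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n} f(x)+r(Bx)\quad\text{subject to}\quad Dx=d,\tag{1}$$
where $f$ is smooth and accessed through stochastic gradients, and $r$ is polyhedral. The main example is the constrained generalized Lasso, $r=\tau\|\cdot\|_1$. There the sign pattern of $Bx^*$ records the selected variables or change points.

S-BALPA [1] solves (1) by introducing $y=Bx$, and [1] bounds its residuals, objective error and infeasibility. The method has two special features:

- Gradient noise enters only the $x$-block, while the proximal mapping acts only on the $y$-block.
- The primal stepsize vanishes, while the dual metric stays fixed.

Noise can therefore reach the proximal output $\bar y^k$ only through the multiplier. This suggests a question: *how often does $\bar y^k$ have the right pattern?*

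### 1.1 Related Work

Identification is usually proved by showing that the subgradient produced by the proximal step converges to a relative interior point of the optimal subdifferential [2]. This argument covers deterministic primal–dual splitting [3]. For a proximable regularizer ($B=I$), it also covers stochastic methods that average the noise away: dual averaging [4,5], SAGA and SVRG [6], and the normal-map method [7]. These methods make finitely many mistakes. Plain proximal SGD does not identify in general [4–6].

For stochastic primal–dual methods, the multipliers are known to converge when both stepsizes vanish [8,9] or the variances are summable [10]. With a fixed dual step and persistent noise, as in [1] and stochastic ADMM [11], we know of no identification theorem.

Our proofs use several existing ideas: stochastic averaging [12], the analysis of grazing in friction oscillators [13], and the short-window smoothing argument of Fournier and Printems [14]. Noisy elasto-plastic oscillators [15] are a related continuous-time model.

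### 1.2 Contributions

Call iteration $k$ a *mistake* if $\partial r(\bar y^k)\ne\partial r(Bx^*)$. For the $\ell_1$ norm this means $\operatorname{sign}\bar y^k\neq\operatorname{sign}Bx^*$. Let $M_K$ count the mistakes with $k<K$.

Theorem 1 proves $\mathbb EM_K=O(K^{29/30})$ for general $B$ and $D$, although the multipliers do not converge. Theorem 2 gives the exact order $K^{7/8}$ for the Lasso. To our knowledge, these are the first identification results in which the fluctuations of the multiplier neither vanish nor are assumed small.

**Table 1.** Identification under nondegeneracy.

| Method | Gradient information | General $B$ | Mistakes |
|---|---|---|---|
| Primal–dual splitting [3] | exact | yes | finitely many |
| Methods of [4–7] | averaged or variance-reduced | no | finitely many |
| Proximal SGD | one sample | no | can be $\Theta(K)$ |
| **S-BALPA, Theorem 1** | one sample | yes | $O(K^{29/30})$ in mean |
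| **S-BALPA, Theorem 2** | one sample | Lasso | $\Theta(K^{7/8})$ a.s. |

### 1.3 Notations and Organization

The letters $c,C$ denote positive deterministic constants that may change from line to line. The stepsize is $\alpha_k=1/(c_0+\sqrt k)$ with $c_0>0$, as in [1, Theorem 3]. Put
$$h_k=\sqrt{\alpha_k},\qquad t_k=\sum_{j<k}h_j.$$
"Time" always refers to the clock $t_k$.

For large $K$, write $h=h_K\sim K^{-1/4}$. Let $\operatorname{av}[F]$ be the arithmetic mean of $F_k$ over the block $I_K=[K,K+\lceil h^{-3}\rceil)$. We have $h_k\asymp h$ on $[K/2,2K]$, and $h_k=h(1+O(h))$ when $|k-K|=O(h^{-3})$.

For random variables with indices in $[K/2,2K]$, $U=\mathcal O(a)$ means $\|U\|_{L^p}\le C_pa$ for every finite $p$. We use two standard facts.

- **(F1)** By Burkholder's inequality, a sum of $l$ martingale differences, each $\mathcal O(a)$, is $\mathcal O(a\sqrt l)$.
- **(F2)** Given polynomially many bounds $U=\mathcal O(a)$, the inequalities $|U|\le h^{-0.01}a$ all hold outside an event of probability $O(h^N)$, for every $N$. By Borel–Cantelli, they hold almost surely for all large $K$.

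Section 2 rescales the algorithm, Section 3 states the results, Section 4 gives an example and Section 5 concludes. The proofs are in the appendices.

## 2 Algorithm and Rescaling

### 2.1 Stochastic Balanced Primal–Dual Algorithm

Let $X=(x,y)$, $R(X)=r(y)$, $\mathbf DX=(Dx,Bx-y)$ and $\mathbf d=(d,0)$. Fix $\alpha,\gamma>0$ and set $Q=\gamma^{-1}I+\alpha\mathbf D\mathbf D^{\sf T}$. From a deterministic starting point, S-BALPA iterates
$$\begin{aligned}
\bar X^k&=\operatorname{prox}_{\alpha_kR}\big(X^k-\alpha_k(\mathbf D^{\sf T}\Lambda^k+(g^k,0))\big),\\
\Lambda^{k+1}&=\Lambda^k+Q^{-1}(\mathbf D\bar X^k-\mathbf d),\\
X^{k+1}&=\bar X^k-\alpha_k\mathbf D^{\sf T}(\Lambda^{k+1}-\Lambda^k).
\end{aligned}\tag{2}$$
Write $\bar X^k=(\bar x^k,\bar y^k)$, and let $\nu^k$ be the block of $\Lambda^k$ attached to $Bx=y$.

**Assumption 1.** The function $f$ is $\mu$-strongly convex with Lipschitz gradient, and $r$ is a maximum of finitely many affine functions. The matrix $D$ has full row rank or is absent. At the solution $X^*=(x^*,y^*)$, some multiplier satisfies
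$$\mathbf D^{\sf T}\Lambda^*=-(\nabla f(x^*),\nu^*),\qquad \nu^*\in\operatorname{ri}\partial r(y^*).$$

The multiplier need not be unique. Put $\mathcal C=\partial r(y^*)-\nu^*$ and $\mathcal N=\operatorname{span}\mathcal C$, and let $\Pi$ be the orthogonal projection onto $\mathcal N$. Then
$$\mathcal C=\{s\in\mathcal N:\langle a_j,s\rangle\le m_j\text{ for all }j\},$$
with finitely many unit facet normals $a_j\in\mathcal N$ and margins $m_j>0$.

**Assumption 2.** We have $g^k=G(x^k,\zeta_k)$ with i.i.d. samples $\zeta_k$, where $\mathbb EG(x,\zeta)=\nabla f(x)$ and
$$\|G(x,\zeta)-G(x^*,\zeta)\|\le L(\zeta)\|x-x^*\|.$$
Both $L(\zeta)$ and $G(x^*,\zeta)$ have all moments. Moreover, $\Sigma=\operatorname{Cov}G(x^*,\zeta)\succ0$, and $B^{\sf T}a_j\ne0$ for every $j$.

For the $\ell_1$ norm, the last condition holds whenever $B$ has no zero row. Let $\mathbb E_k$ denote conditional expectation given $\mathcal F_k=\sigma(\zeta_0,\dots,\zeta_{k-1})$, and put $\varepsilon_k=G(x^*,\zeta_k)-\nabla f(x^*)$.

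### 2.2 S-BALPA as an Oscillator with Friction

Define
$$\xi_k=(u_k,v_k)=\frac{X^k-X^*}{h_k},\qquad \bar\xi_k=(\bar u_k,\bar v_k)=\frac{\bar X^k-X^*}{h_k},\qquad \lambda_k=\Lambda^k-\Lambda^*.$$
Let $\nu^*+s_k\in\partial r(\bar y^k)$ be the subgradient selected by the proximal step. It is bounded because $r$ is Lipschitz. With $p_k=(g^k-\nabla f(x^*),s_k)$ and $P=\mathbf D^{\sf T}Q^{-1}\mathbf D$, recursion (2) becomes
$$\begin{aligned}
\bar\xi_k&=\xi_k-h_k(\mathbf D^{\sf T}\lambda_k+p_k),\\
\lambda_{k+1}&=\lambda_k+h_kQ^{-1}\mathbf D\bar\xi_k,\\
\xi_{k+1}&=(h_k/h_{k+1})(I-h_k^2P)\bar\xi_k,
\end{aligned}\tag{3}$$
where $h_k/h_{k+1}=1+O(h_k^4)$. The component $w_k=\Pi\bar v_k$ obeys
$$w_k=w_{k-1}+h_k(\theta_k-\Pi s_k),\qquad \theta_k:=\Pi(\nu^k-\nu^*)+\Pi(v_k-\bar v_{k-1})/h_k.\tag{4}$$
Since $r$ is polyhedral, there is $\rho>0$ such that $\|\bar y^k-y^*\|<\rho$ implies
$$s_k\in\operatorname*{argmax}_{s\in\mathcal C}\langle s,w_k\rangle,\qquad k\text{ is a mistake}\iff w_k\ne0.\tag{5}$$

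Equations (4)–(5) describe dry friction. Once $w$ is zero, it stays zero until the force $\theta$ leaves $\mathcal C$. Informally, noise slowly feeds the oscillation (3), and friction quickly removes any excess amplitude. The multiplier keeps swinging but only grazes the boundary of $\mathcal C$.

## 3 Identification Analysis

Put $Z_k=(\xi_k,\lambda_k)$, with norm $|Z|^2=\|\xi\|^2+\|\lambda\|_Q^2$. Let $\Pi_0$ be the orthogonal projection onto $\mathbb R^n\times\mathcal N^\perp$, and put $Y_k=(\Pi_0\xi_k,\lambda_k)$. On the space of such pairs, the operator
$$A(\xi,\lambda)=(-\Pi_0\mathbf D^{\sf T}\lambda,\ Q^{-1}\mathbf D\xi)$$
is skew-adjoint. Assumptions 1 and 2 are in force from now on.

**Lemma 1.** The variables $Z_k$, $\bar\xi_k$ and $p_k$ are $\mathcal O(1)$, and $\theta_k=\Pi(\nu^k-\nu^*)+\mathcal O(h)$. Moreover,
$$\operatorname{av}[|Z|^2]+h^{-1}\operatorname{av}[\|w\|]\le C+\mathcal O(h^{1/2}),\tag{6}$$
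$$Y_{k+1}=e^{h_kA}Y_k-h_k\big((\varepsilon_k,0),0\big)+h_k\big(0,Q^{-1}\mathbf D(0,w_k)\big)+\mathcal O(h^2).\tag{7}$$

*Proof.* Given in Appendix A. ∎

### 3.1 General Polyhedral Problems

The next lemma shows that the multiplier cannot linger near any level.

**Lemma 2.** Let $a$ be a facet normal of $\mathcal C$, let $h^{1/2}\le\delta\le1$, and let $\ell$ be $\mathcal F_{\lfloor K/2\rfloor}$-measurable. Then
$$\mathbb E\operatorname{av}\big[\mathbf 1\{|\langle a,\nu^k-\nu^*\rangle-\ell|\le\delta\}\big]\le C\delta^{1/3}.$$

*Proof.* Given in Appendix B. ∎

**Theorem 1.** We have $\mathbb EM_K=O(K^{29/30})$, and $M_K/K\to0$ almost surely. If $r$ is not differentiable at $y^*$, then almost surely $\nu^k$ does not converge.

*Proof.* Given in Appendix C. ∎

In particular, the most frequent pattern among $\bar y^0,\dots,\bar y^{K-1}$ is almost surely the true one for all large $K$. This vote needs no threshold and no extra gradient.

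### 3.2 Sharp Asymptotics for the Lasso

Now let $B=I$ and $r=\tau\|\cdot\|_1$, with no equality constraint. Then $Q=qI$ with $q=\gamma^{-1}+2\alpha$, and $\nu^*=-\nabla f(x^*)$. Fix a coordinate $i$ with $x_i^*=0$, and set
$$m=\tau-|\nu_i^*|,\qquad \sigma^2=\Sigma_{ii},\qquad \omega=q^{-1/2},\qquad T=2\pi/\omega.$$
Let $\chi=2$ if $\nu_i^*=0$, and $\chi=1$ otherwise.

In this subsection and in Appendices D–F, the symbols $u,v,w,\lambda,\theta,s,\varepsilon$ denote $i$-th components. Define
$$z_k=\lambda_k-\mathrm i\omega u_k,\qquad E_k=|z_k|^2+\omega^2v_k^2,\qquad \eta_k=\frac{E_k-m^2}{2m}.$$
The variable $\eta_k$ measures how far the amplitude overshoots the margin $m$.

**Lemma 3.** Fix $T_1>0$. Almost surely, for all large $K$ and all $j,k\in[2K/3,2K]$ with $|t_j-t_k|\le T_1$,
$$\eta_k\le2h^{0.3},\qquad |v_k|+|w_k|\le Ch^{0.45},$$
$$|z_j-e^{\mathrm i\omega(t_j-t_k)}z_k|+|\theta_j-\lambda_j|+|\eta_j-\eta_k|\le Ch^{0.4}.$$

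*Proof.* Given in Appendix D. ∎

Let $\mathcal P_k[F]=T^{-1}\sum_{0\le t_j-t_k<T}h_jF_j$ be the average over one period, and put
$$S(\eta)=\frac{3\chi}{2\pi}\sqrt{\frac{2\eta_+}{m}},\qquad W(\eta)=\frac{9\chi}{4\pi m\omega}\,\eta_+^2 .$$

**Lemma 4.** There is $\varrho=Ch^{0.4}$ such that, almost surely, for all large $K$ and all $k\in I_K$,
$$S(\eta_k-\varrho)-Ch\le\mathcal P_k[\mathbf 1\{w\ne0\}]\le S(\eta_k+\varrho)+Ch,$$
$$W(\eta_k-\varrho)-Ch\le\mathcal P_k[|w|]\le W(\eta_k+\varrho)+Ch.$$
Also $s_kw_k=m|w_k|$, and $w_{k-1}=w_k=0$ whenever $\eta_k\le-\varrho$.

*Proof.* Given in Appendix E. ∎

**Theorem 2.** In this setting, suppose that $\nabla f$ has derivative $H$ at $x^*$. Let $M_{K,i}=\#\{k<K:\bar y_i^k\ne0\}$.

(a) Almost surely, $cK^{7/8}\le M_{K,i}\le M_K\le CK^{7/8}$ for all large $K$.

(b) Suppose also that $H_{ij}=0$ for every $j\ne i$ with $x_j^*=0$, and put $\beta=(1+qH_{ii})/\sigma^2$. Then, almost surely,
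$$\lim_{K\to\infty}\frac{M_{K,i}}{K^{7/8}}=\frac{16}{7}\sqrt{\frac{\chi}{6}}\;\frac{\sigma m\beta}{q^{1/4}\,(e^{\beta m^2}-1)}.\tag{8}$$
Moreover, the empirical distribution of $\nu_i^k-\nu_i^*$ almost surely converges weakly to the law of $\operatorname{Re}z$, where $z$ has density proportional to $e^{-\beta|z|^2}$ on the disc $|z|\le m$.

*Proof.* Given in Appendix F. ∎

The exponent can be read off from Lemma 4. Friction of order $\eta^2$ balances a diffusion coefficient of order $h$ in a layer of width $h^{1/3}$. Inside this layer, mistakes occupy a fraction of order $h^{1/6}$ of each period. Their overall frequency is thus of order $h^{1/2}\sim K^{-1/8}$.

## 4 An Example

Take streaming least squares, $G(x,\zeta)=a(a^{\sf T}x-b)$, with independent $a\sim N(0,I)$ and $b\sim N(0,1)$. Let $\tau=1$, $\gamma=2$, $\alpha=1/4$ and $c_0=4$. Then $x^*=0$, $H=\Sigma=I$, $q=m=1$ and $\chi=\beta=2$. Formula (8) gives
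$$M_{K,i}\sim\frac{32}{7\sqrt3\,(e^2-1)}K^{7/8}\approx0.41\,K^{7/8}.$$
This value is computed from the theorem, not from a simulation.

Without the auxiliary variable $y$, the method reduces to proximal SGD. There $|g_i^k|>1$ forces $x_i^k\ne0$ or $x_i^{k+1}\ne0$. This event has conditional probability at least $\mathbb P(|a_ib|>1)>0$, so proximal SGD makes $\Theta(K)$ mistakes. Thus the constraint $x=y$, which is redundant for the problem, is what produces identification.

## 5 Conclusion

S-BALPA has the exact active pattern on a set of iterations of density one, although its multipliers never settle. For the Lasso, it makes infinitely many mistakes, and their number grows like $K^{7/8}$. We do not claim that $29/30$ is sharp. A general $B$ produces several oscillation frequencies, and the exact exponent in that case remains open.

## Appendix A: Proof of Lemma 1

Expanding the squares in (3) gives
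$$|Z_{k+1}|^2-|Z_k|^2=-2h_k\langle\bar\xi_k,p_k\rangle-h_k^2\|\mathbf D^{\sf T}\lambda_k+p_k\|^2-h_k^2\|\bar\xi_k\|_P^2+O(h_k^4)\|\bar\xi_k\|^2.\tag{9}$$
Put $V_k=1+|Z_k|^2$. By Assumption 2, $\|p_k\|\le\Gamma_k(1+h_k|Z_k|)$, where $\Gamma_k\ge1$ depends only on $\zeta_k$ and has all moments.

Strong convexity gives $\mathbb E_k\langle u_k,g^k-\nabla f(x^*)\rangle\ge\mu h_k\|u_k\|^2$. Replacing $\bar u_k$ by $u_k$ in the first term of (9) costs at most $2h_k^2\|\mathbf D^{\sf T}\lambda_k+p_k\|\|p_k\|$. Furthermore,
$$\|\mathbf D^{\sf T}\lambda+p\|^2-2\|\mathbf D^{\sf T}\lambda+p\|\|p\|\ge\tfrac14\|\mathbf D^{\sf T}\lambda\|^2-3\|p\|^2,$$
and $\mathbb E_k\|\bar\xi_k\|_P^2\ge\|\xi_k\|_P^2-Ch_kV_k$.

The form $2\mu\|u\|^2+\|\xi\|_P^2+\frac14\|\mathbf D^{\sf T}\lambda\|^2$ is positive definite, because $\mathbf D(0,v)=(0,-v)$ and $\mathbf D$ is surjective. Hence, for large $k$,
$$\mathbb E_k\big[V_{k+1}-V_k+2h_k\langle\bar v_k,s_k\rangle\big]\le h_k^2(C-cV_k).\tag{10}$$
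Monotonicity of $\partial r$ and $0\in\operatorname{ri}\mathcal C$ give
$$\langle\bar v_k,s_k\rangle\ge\max_{s\in\mathcal C}\langle\bar v_k,s\rangle\ge c\|w_k\|.\tag{11}$$

By (9), $|V_{k+1}-V_k|\le C\Gamma_k^2(h_kV_k^{1/2}+h_k^2V_k)$. For each integer $N\ge2$, the binomial expansion and (10)–(11) therefore give, for large $k$,
$$\mathbb E_kV_{k+1}^N-V_k^N\le-cNh_k^2V_k^N+C_N(h_k^2V_k^{N-1}+h_k^4V_k^N)\le h_k^2(C_N'-cV_k^N).$$
Thus $\sup_k\mathbb EV_k^N<\infty$. The bounds on $p_k$, $\bar\xi_k$ and $\theta_k$ follow from (3) and (4).

The bracket in (10) is $\mathcal O(h)$. Sum it over $I_K$. By (F1), its martingale part contributes $\mathcal O(h^{-1/2})$. Multiplying by $h$ and using (11) gives (6).

Finally, $\bar y^k-y^*=\mathcal O(h)$, so (5) holds outside an event of probability $O(h^N)$ for every $N$. Hence $\Pi_0p_k=(\varepsilon_k,0)+\mathcal O(h)$. Substitute this and $\bar\xi_k=\Pi_0\xi_k+(0,w_k)+\mathcal O(h)$ into (3) to obtain (7). ∎

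## Appendix B: Proof of Lemma 2

Let $l=\lceil\delta^{4/3}h^{-2}\rceil$, so that $lh\to\infty$. Iterate (7) over the $l$ steps before $k$. Since $e^{tA}$ is an isometry,
$$\langle a,\nu^k-\nu^*\rangle=U_k-\sum_{j=k-l}^{k-1}h_j\langle b(t_k-t_{j+1}),\varepsilon_j\rangle+R_k .$$
Here $U_k$ is $\mathcal F_{k-l}$-measurable, and $b$ is a deterministic finite sum of vector-valued sinusoids. The remainder satisfies
$$\mathbb E|R_k|\le C\sum_{j=k-l}^{k-1}(h\,\mathbb E\|w_j\|+h^2).$$
Applying (6) on $I_{K-l}$ and $I_K$ gives $\mathbb E\operatorname{av}[|R|]\le Clh^2\le C\delta^{4/3}$.

We claim that $b\not\equiv0$. Write $(\phi_1,\phi_2)=Q^{-1}(0,a)$, so that $b'(0)=D^{\sf T}\phi_1+B^{\sf T}\phi_2$. If this vector were zero, then
$$(0,a)=Q(\phi_1,\phi_2)=\big(\gamma^{-1}\phi_1,(\gamma^{-1}+\alpha)\phi_2\big).$$
This would give $\phi_1=0$ and $B^{\sf T}a=0$, contrary to Assumption 2.

Consequently $b^{\sf T}\Sigma b$ has a positive long-time mean. The sum above therefore has variance at least $clh^2$. Its terms are independent of each other and of $\mathcal F_{k-l}$, and their third absolute moments total at most $Clh^3$.

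By the Berry–Esseen theorem, the Kolmogorov distance between this sum and a Gaussian of the same variance is at most $Cl^{-1/2}$. So the sum falls in any interval of length $4\delta$ with probability at most
$$C(\delta+h)/\sqrt{lh^2}\le C\delta^{1/3}.$$
Markov's inequality bounds the average probability of $|R_k|>\delta$ by $C\delta^{1/3}$ as well. ∎

## Appendix C: Proof of Theorem 1

Take $\delta=h^{2/5}$ and $l=\lceil h^{-8/15}\rceil$. By Lemma 1 and (F2), outside an event of probability $O(h)$, relation (5) holds throughout $[K/2,2K]$ and
$$\|\theta_j-\Pi(\nu^k-\nu^*)\|\le Clh^{0.99}\le\delta/2\qquad(k\in I_K,\ k-l\le j\le k).$$

Call $k$ *marginal* if $\Pi(\nu^k-\nu^*)$ is within $\delta$ of some facet hyperplane of $\mathcal C$. By Lemma 2, the expected fraction of marginal indices in $I_K$ is $O(h^{2/15})$. We claim that every nonmarginal mistake satisfies
$$\sum_{j=k-l}^k\|w_j\|\ge cl^2h\delta.\tag{12}$$

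Suppose first that $\Pi(\nu^k-\nu^*)$ violates the facet inequality with normal $a$. Then (4) gives $\langle a,w_j-w_{j-1}\rangle\ge h_j\delta/2$ throughout the window. This implies (12).

Otherwise, $\mathcal C$ contains the ball in $\mathcal N$ of radius $\delta/2$ about each $\theta_j$. By (5),
$$\langle s_j,w_j\rangle\ge\langle\theta_j,w_j\rangle+\tfrac\delta2\|w_j\|.$$
Taking the inner product of (4) with $w_j\neq0$ gives $\|w_{j-1}\|\ge\|w_j\|+h_j\delta/2$. Backward induction from $w_k\ne0$ again yields (12).

By (6) and Markov's inequality, the expected fraction of indices satisfying (12) is at most $C/(l\delta)=O(h^{2/15})$. Since $h^{2/15}\asymp K^{-1/30}$, summing over consecutive blocks gives $\mathbb EM_K=O(K^{29/30})$. It follows that $\sum_j2^{-j}M_{2^j}<\infty$ almost surely. Monotonicity of $M_K$ then gives $M_K/K\to0$.

If $r$ is not differentiable at $y^*$, then $\mathcal C$ has a facet normal $a$. Apply Lemma 2 with fixed $\delta$ and $\ell=\langle a,\nu^{\lfloor K/2\rfloor}-\nu^*\rangle$. On the event that $\nu^k$ converges, the average in that lemma tends to one. By Fatou's lemma, this event has probability at most $C\delta^{1/3}$. Let $\delta\to0$. ∎

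## Appendix D: Proof of Lemma 3

By symmetry, assume $\nu_i^*\ge0$. Then $s_k\in[-m',m]$ with $m'=\tau+\nu_i^*\ge m$. Moreover, $s_k=m$ if $w_k>0$, and $s_k=-m'$ if $w_k<0$.

Relations (7) and (9) now hold coordinatewise. Writing $\tilde g_k=g_i^k-\partial_if(x^*)=\varepsilon_k+\mathcal O(h)$, we have
$$z_{k+1}=e^{\mathrm i\omega h_k}z_k+\mathrm i\omega h_k\varepsilon_k-\omega^2h_kw_k+\mathcal O(h^2),\tag{13}$$
$$\begin{aligned}2mq(\eta_{k+1}-\eta_k)={}&-2h_k(u_k\tilde g_k+s_kw_k)\\&+h_k^2\big[\tilde g_k^2-\lambda_k^2-(\lambda_k-s_k)^2-\omega^2(\bar u_k-w_k)^2\big]+\mathcal O(h^4).\end{aligned}\tag{14}$$

By (F1) and (F2), the following bounds hold almost surely on $[K/2,2K]$ for large $K$. First, $|\eta_k|\le h^{-0.01}$. Second, each of $|\theta_k-\lambda_k|$, $|w_k-w_{k-1}|$, $|v_k-w_k|$ and $|\eta_{k+1}-\eta_k|$ is at most $h^{0.99}$. Third, for $j<k$ and $t=t_k-t_j$,
$$\eta_k-\eta_j\le-\omega^2\sum_{l=j}^{k-1}h_l|w_l|+h^{-0.01}(\sqrt{ht}+ht).\tag{15}$$
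Finally, when $t$ is bounded,
$$|z_k-e^{\mathrm i\omega t}z_j|\le h^{0.4}+\omega^2\sum_{l=j}^{k-1}h_l|w_l|.\tag{16}$$
Put $\Delta=h^{0.3}$.

*Step 1: overshoot causes friction.* We claim that
$$\eta_k\ge\Delta\quad\Longrightarrow\quad J_k:=\sum_{0\le t_j-t_k\le2T}h_j|w_j|\ge c\Delta^2.$$
We may assume $J_k\le\Delta^2$. Then $|w_k|<h^{0.25}$, since otherwise the increment bound on $w$ gives $J_k\ge ch^{0.51}$. Hence $v_k^2=o(\Delta)$ and $|z_k|\ge m+\Delta/2$.

By (16), $\theta_j\ge m+\Delta/4$ on a subinterval of duration $c\sqrt\Delta$. On that subinterval, (4) gives $w_j-w_{j-1}\ge h_j\Delta/4$. The claim follows.

*Step 2: the overshoot is small.* Suppose that $\eta\ge\Delta$ throughout $[j,k)$. Apply Step 1 on disjoint windows, and then use (15) and Young's inequality:
$$\eta_k-\eta_j\le-c\Delta^2(t-3T)+h^{-0.01}(\sqrt{ht}+ht)\le\tfrac12\Delta-\tfrac c2\Delta^2t.$$
Such a stretch cannot cover $[K/2,3K/5]$, where $t\asymp h^{-3}$. Any later maximal stretch starts below $\Delta+h^{0.99}$. Thus $\eta_k\le2\Delta$ on $[3K/5,2K]$. In particular, $|z_k|\le m+2\Delta$ and $|u_k|+|v_k|\le C$ there.

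*Step 3: $w$ is small.* From (3),
$$(u+v)_{k+1}-(u+v)_k=-h_k(\varepsilon_k+s_k)+\mathcal O(h^2).$$
During a run on which $w$ has a fixed nonzero sign, $u+v$ therefore drifts at speed at least $m$, up to $o(1)$ on bounded time intervals. Since $u+v$ is bounded, each run lasts at most a constant time.

Within a run, (4) bounds $|w|$ by the sum of $h_l(|\theta_l|-m)_+$ over the run. Since $|\theta|\le m+3\Delta$, this first gives $|w|\le C\Delta$. By (16), $\theta$ is then within $C\Delta$ of a sinusoid of amplitude at most $m+2\Delta$. So $|\theta|>m$ for a time of at most $C\sqrt\Delta$ per run, and the bound improves to
$$|w|\le C\Delta^{3/2}=Ch^{0.45}.$$
The remaining assertions follow from (16). ∎

## Appendix E: Proof of Lemma 4

By Lemma 3, on $|t_j-t_k|\le3T$ the force $\theta_j$ is within $Ch^{0.4}$ of a sinusoid with frequency $\omega$ and amplitude $|z_k|\le m+\eta_k$. From (4),
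$$(w_j)_+\le\big((w_{j-1})_++h_j(\theta_j-m)\big)_+,\tag{17}$$
with equality if $w_{j-1}\ge0$. Since $w=o(1)$, its positive part vanishes at each trough of the sinusoid, after the first period.

Extend $\theta$ by $\theta(t)=\theta_j$ on $(t_j,t_{j+1}]$. Started from zero, the recursion on the right of (17) is Lindley's recursion. Its solution at step $j$ is
$$\max_{t'\le t_{j+1}}\int_{t'}^{t_{j+1}}(\theta(t)-m)\,dt,$$
where $t'$ ranges back to the starting time. This expression is monotone in $\theta$.

If $\eta_k\le-\varrho$, then $|\theta|\le m$. So (17) and its analogue for negative parts give $w_j=0$ for $|t_j-t_k|\le T$.

Otherwise $|z_k|=m+\eta_k+O(h^{0.6})$. Measuring time from a crest, we have
$$\theta(t)-m=\eta_k-\tfrac12m\omega^2t^2+O(h^{0.4})\qquad(|t|\le h^{0.1}),$$
and $\theta<m$ on the rest of the period.

For the exact input $\eta-\frac12m\omega^2t^2$, put $t_*=\sqrt{2\eta_+/(m\omega^2)}$. The maximum above then equals
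$$\Omega_\eta(t)=\tfrac16m\omega^2(t+t_*)^2(2t_*-t)\,\mathbf 1\{-t_*<t<2t_*\}.$$
Monotonicity gives $w_+\le\Omega_{\eta_k+\varrho}$ at the grid points. The same argument confines negative values of $w$ to $o(1)$ neighborhoods of the troughs. Hence (17) is an equality near the crests, and also $w_+\ge\Omega_{\eta_k-\varrho}$.

The support of $\Omega_\eta$ has length $3t_*$, and its integral is $9\eta_+^2/(2m\omega^2)$. If $m'=m$, the troughs contribute equally. If $m'>m$, then $w$ is never negative for large $K$. In both cases $s_kw_k=m|w_k|$, and there are $\chi$ such profiles per period. Dividing by $T$ proves the lemma, with Riemann-sum errors $O(h)$. ∎

## Appendix F: Proof of Theorem 2

We argue along a fixed sample path. Countably many test functions suffice below, so a single null set can be discarded. Put $\delta=h^{1/3}$, and define measures $\mathsf N_K$ on $\mathbb R$ by
$$\int\varphi\,d\mathsf N_K=\delta^{-1}\operatorname{av}[\varphi(\eta/\delta)].$$
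Exchanging the order of summation gives the first relation below, and Lemma 3 gives the second:
$$\operatorname{av}[F]=\operatorname{av}[\mathcal P[F]]+O(h\sup|F|),\qquad \mathcal P_k[\omega^2u^2]=\tfrac12E_k+o(1).\tag{18}$$
Over one period, $\eta$ changes by $O(h^{0.4})=o(\delta)$. By (6) and (F2), $\operatorname{av}[|Z|^2]\le C$ and $\operatorname{av}[|w|]\le Ch$ for large $K$.

*Step 1: a balance identity.* Set
$$e_k=\frac{\partial_if(x^k)-\partial_if(x^*)}{h_k},\qquad b_k=\sigma^2-E_k-(\lambda_k-s_k)^2-2u_ke_k.$$
Then $\operatorname{av}[b^2]\le C$. Let $\Psi$ satisfy $|\Psi'|\le C$, $|\Psi''|\le C/\delta$ and $|\Psi'''|\le C/\delta^2$. Expand $\Psi(\eta_{k+1})-\Psi(\eta_k)$ to second order using (14), multiply by $q/h^2$, and average. This gives
$$\frac{\sigma^2}{2m^2}\operatorname{av}[\Psi''(\eta)\omega^2u^2]-\frac1h\operatorname{av}[\Psi'(\eta)|w|]+\frac1{2m}\operatorname{av}[\Psi'(\eta)b]=o(1).\tag{19}$$
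The omitted terms all vanish, by (F2) and the following bounds:

- The telescoping sum is $O(h)$.
- The martingale with increments proportional to $\Psi'(\eta_k)u_k(\tilde g_k-h_ke_k)$ contributes $\mathcal O(h^{1/2})$, by (F1).
- Replacing $\tilde g_k^2$ by $\varepsilon_k^2$ and then by $\sigma^2$ costs $\mathcal O(h/\delta)$, by (F1). Replacing $h_k$ by $h$ costs no more.
- The other terms containing $v$ or $w$ are $O(h^{0.44}/\delta)$, by Lemma 3.
- The Taylor remainder and the remaining higher-order terms are $\mathcal O(h/\delta^2)$.

*Step 2: the boundary layer.* Take $\Psi'=\varphi(\cdot/\delta)$, where $\varphi$ is smooth, nondecreasing and constant near $\pm\infty$, with $\varphi'\ge1$ on $[-N-1,N+1]$. Then (18) and (19) give $\mathsf N_K([-N,N])\le C_N$ for large $K$. Hence every subsequence has a further subsequence along which $\mathsf N_K$ converges vaguely. Let $\mathsf N$ be such a limit.

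Next take $\varphi\in C_c^\infty$. The last term on the left of (19) is $O(\delta^{1/2})$ by Cauchy–Schwarz. Lemma 4, relation (18) and $\delta^3=h$ give
$$\frac{\sigma^2}{4}\int\varphi'\,d\mathsf N=\int\varphi\,W\,d\mathsf N .$$
The solutions of this distributional differential equation are
$$d\mathsf N=\kappa_0e^{-\kappa\eta_+^3}\,d\eta,\qquad \kappa=\frac{3\chi}{\pi m\omega\sigma^2},$$
and the local bound gives $0\le\kappa_0\le C$.

*Step 3: the frequency of mistakes.* Lemma 4 and (18) give $\operatorname{av}[W(\eta-\varrho)]\le Ch$. For $N\ge1$ and $\eta\ge N\delta$,
$$S(\eta+\varrho)\le C(N\delta)^{-3/2}W(\eta-\varrho).$$
These indices therefore contribute at most $CN^{-3/2}h^{1/2}+O(h)$ to the mistake frequency. Apply Lemma 4 to the other indices, pass to the limit, and let $N\to\infty$. Since $\int_0^\infty\eta^{1/2}e^{-\kappa\eta^3}d\eta=\frac13\sqrt{\pi/\kappa}$, we obtain
$$h^{-1/2}\operatorname{av}[\mathbf 1\{w\ne0\}]\longrightarrow\int S\,d\mathsf N=\kappa_0\,\sigma\sqrt{\chi\omega/6}.\tag{20}$$
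The bound on $\operatorname{av}[W(\eta-\varrho)]$ and Step 2 also give $\operatorname{av}[\mathbf 1\{\eta\ge-2\delta\}]=O(\delta)$.

*Step 4: matching with the interior.* Let $F$ be smooth on $[0,\infty)$. Let $\varphi$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Use (19) with
$$\Psi'(\eta)=F(m^2+2m\eta)\,\varphi(\eta/\delta).$$
On the support of $\Psi'$, Lemma 4 gives $w_{k-1}=w_k=0$. Thus the friction term vanishes there, and $\lambda_k-s_k=\lambda_k-\theta_k=o(1)$. Also $\int\varphi'\,d\mathsf N=-\kappa_0$.

The last estimate of Step 3 allows us to drop the undifferentiated factor $\varphi$. Using (18), we obtain
$$\frac{m\sigma^2}{2}F(m^2)\,\kappa_0=\operatorname{av}\big[\sigma^2EF'(E)+F(E)(\sigma^2-E-2ue)\big]+o(1).\tag{21}$$

Write $u^{(j)}_k=(x^k_j-x_j^*)/h_k$. Since $x^k\to x^*$, we have $e_k=\sum_jH_{ij}u_k^{(j)}+o(|Z_k|)$.

Suppose that $x_j^*\ne0$. The flow $e^{tA}$ acts on coordinate $j$ by
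$$\dot u^{(j)}=-\lambda^{(j)},\qquad \dot v^{(j)}=\lambda^{(j)},\qquad \dot\lambda^{(j)}=\omega^2(u^{(j)}-v^{(j)}).$$
Its frequencies are $0$ and $\sqrt2\,\omega$, whereas coordinate $i$ has frequency $\omega$. By (7) and Lemma 3, applied to all zero coordinates, $Y$ follows this flow up to $O(h^{0.4})$ on bounded time intervals. Averaging over $N$ periods gives
$$\operatorname{av}[F(E)uu^{(j)}]=O(1/N)+o(1).$$
Since $N$ is arbitrary, these coordinates drop out of (21). We may therefore replace $e$ there by $\sum_{j:x_j^*=0}H_{ij}u^{(j)}$.

*Step 5: proof of (a).* By Lemma 3, the last sum is bounded by a deterministic constant. The factor multiplying $F(E)$ in (21) is therefore at least
$$\sigma^2-E-C\sqrt E\ge\tfrac12\sigma^2-C_1E.$$
Taking $F(E)=e^{C_1E/\sigma^2}$ yields $\kappa_0\ge m^{-1}e^{-C_1m^2/\sigma^2}$.

Every subsequential limit in (20) thus lies between two positive deterministic constants. Tile $[0,K)$ by consecutive blocks. The last incomplete block has $O(K^{3/4})$ elements, and $\sum_{k<K}h_k^{1/2}\sim\frac87K^{7/8}$. This proves the bounds on $M_{K,i}$.

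Since $\bar y^k\to x^*$, the nonzero coordinates cause only finitely many mistakes. Summing over the zero coordinates gives the upper bound on $M_K$.

*Step 6: proof of (b).* Now only $j=i$ remains, and (18) replaces $2H_{ii}u^2$ by $qH_{ii}E$. Thus (21) becomes
$$\tfrac12mF(m^2)\kappa_0=\operatorname{av}\big[EF'(E)+F(E)-\beta EF(E)\big]+o(1).$$
For a polynomial $\psi$, choose the smooth function
$$F(E)=\frac1E\int_0^Ee^{\beta(E-t)}\psi(t)\,dt.$$
The bracket then equals $\psi(E)$, so
$$\operatorname{av}[\psi(E)]\longrightarrow\frac{\kappa_0}{2m}\int_0^{m^2}e^{\beta(m^2-t)}\psi(t)\,dt.$$
Taking $\psi=1$ gives $\kappa_0=2m\beta/(e^{\beta m^2}-1)$, whatever the subsequence. Substituting this into (20) and summing over blocks proves (8).

General $\psi$ shows that the limiting empirical law of $|z_k|^2$ has density proportional to $e^{-\beta t}$ on $[0,m^2]$. By Lemma 3 and (18), every limiting empirical law of $z_k$ is rotation invariant. Since $\nu_i^k-\nu_i^*=\operatorname{Re}z_k$, the last assertion follows. ∎

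## References

1. L. Guo, J. Cao, X. Shi, S. Yang. BALPA: A balanced primal–dual algorithm for nonsmooth optimization with application to distributed optimization. arXiv:2212.02835.
2. W. Hare, A. Lewis. Identifying active constraints via partial smoothness and prox-regularity. *J. Convex Anal.* 11, 2004.
3. J. Liang, J. Fadili, G. Peyré. Local linear convergence analysis of primal–dual splitting methods. *Optimization* 67, 2018.
4. S. Lee, S. Wright. Manifold identification in dual averaging for regularized stochastic online learning. *J. Mach. Learn. Res.* 13, 2012.
5. J. Duchi, F. Ruan. Asymptotic optimality in stochastic optimization. *Ann. Statist.* 49, 2021.
6. C. Poon, J. Liang, C.-B. Schönlieb. Local convergence properties of SAGA/Prox-SVRG and acceleration. *ICML*, 2018.
7. J. Qiu, L. Jiang, A. Milzarek. A normal map-based proximal stochastic gradient method: convergence and identification properties. arXiv:2305.05828.
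8. P. Bianchi, W. Hachem, A. Salim. A fully stochastic primal-dual algorithm. arXiv:1901.08170.
9. J. Lei, H.-F. Chen, H.-T. Fang. Asymptotic properties of primal-dual algorithm for distributed stochastic optimization over random networks. arXiv:1607.06623.
10. L. Rosasco, S. Villa, B. C. Vũ. A first-order stochastic primal-dual algorithm with correction step. arXiv:1602.07872.
11. H. Ouyang, N. He, L. Tran, A. Gray. Stochastic alternating direction method of multipliers. *ICML*, 2013.
12. R. Khasminskii. On the principle of averaging the Itô's stochastic differential equations. *Kybernetika* 4, 1968.
13. M. di Bernardo, C. Budd, A. Champneys, P. Kowalczyk. *Piecewise-smooth Dynamical Systems*. Springer, 2008.
14. N. Fournier, J. Printems. Absolute continuity for some one-dimensional processes. *Bernoulli* 16, 2010.
15. A. Bensoussan, J. Turi. Degenerate Dirichlet problems related to the invariant measure of elasto-plastic oscillators. *Appl. Math. Optim.* 58, 2008.
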